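\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\V}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elfving Theorem for Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a linear functional of an $s$-sparse vector in $\R^p$ can be estimated when the experiment may be chosen freely, at random or sequentially, from any domain that is closed under dilution of the covariates. The minimax error is given by the gauge of an enlarged Elfving set, up to constant factors whenever $\log s\asymp\log p$. The optimal experiment pays the classical $c$-optimal variance for models of size $s\log p$. Every fixed design, and every sample from a design measure, pays at least the variance for models of size $s^2$.
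\end{abstract}

\noindent\textit{MSC2020.} Primary 62K05; secondary 62L05, 62C20.

\section{Introduction}

Classical design theory identifies an experiment with a probability measure on the admissible covariate vectors. One optimizes a criterion over such measures and then rounds the optimizer, or samples from it, to obtain a list of runs. We show that this reduction can lose a polynomial factor when the regression vector is sparse, and we find what the best experiment achieves instead.

We work with the linear model
\begin{align*}
y=\ip{x}{\beta}+\varepsilon,\qquad \beta\in\R^p,
\end{align*}
and the target $\gamma=\ip{c}{\beta}$. For unrestricted $\beta$, \citet{elfving} showed that the optimal variance is the squared gauge of $c$ with respect to the symmetric convex hull of the domain. See \citet{pukelsheim} for the general theory, and \citet{dette} for a version of Elfving's theorem with several competing models.

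For sparse $\beta$, most of the theory takes the design as given. The standard estimator is the de-biased lasso \citep{zhang,vdg14,jm}, although its usual variance can sometimes be improved \citep{vdg19}. Minimax rates for random designs are studied by \citet{caiguo} and \citet{xie26}. For orthogonal designs, \citet{cailow} and \citet{collier} treat the sum of the coordinates, whose risk is of order $s^2\log(1+p/s^2)$ at unit noise level, and \citet{xie25} treat arbitrary $c$.

Our starting point is the work of \citet{ebr}, who posed the $c$-optimal design problem for sparse models. They minimize the asymptotic variance of the de-biased lasso over design measures and draw the runs from the minimizer by Poisson sampling. \citet{huang} consider other criteria for the same estimator. These works fix the estimator and the form of the experiment in advance. They leave open the best accuracy that can be reached by \emph{any} experiment and \emph{any} estimator.

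Sequential measurement of sparse vectors has been studied mainly for detection, support recovery and estimation of the whole vector \citep{haupt,acd,malloy,castro,davenport}. Two results on sums are closer to ours. The precision sampling of \citet{ako} estimates a sum of numbers in $[0,1]$ by requesting each one at a random precision. \citet{leevaliant} find the optimal adaptive cost of estimating the fraction of positive coins in a population whose two types are separated by a known gap. Both measure one item at a time. Here the coefficients are signed, unbounded and possibly tiny, and one run may mix many of them.

\subsection{Contributions}

To our knowledge, the results below are the first minimax characterization of $c$-optimal experiments under sparsity.

\begin{enumerate}
\item We enlarge Elfving's set to a family of convex bodies with gauges $\rho_k$, computable by a second-order cone program. For every domain closed under dilution and every $c$, the minimax error with $n$ runs lies between universal multiples of $\sigma\rho_{s\log(es)}(c)/\sqrt n$ and $\sigma\rho_{s\log(ep)}(c)/\sqrt n$. No eigenvalue condition is needed, and $n$ may be much smaller than $p$. The bounds match when $s$ is at least a power of $p$. For smaller $s$, the lower one is attained on pooling domains and $\ell_q$ balls, and the upper one is attained up to a factor $\log\log p$ on a tree.

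\item We prove that every fixed design, and every i.i.d.\ or Poisson sample from a design measure, has error at least of order $\sigma\rho_{s^2}(c)/\sqrt n$, whatever the estimator. The loss in squared error can be of order $s/\log s$. Up to logarithms, it can be removed without feedback, by randomizing the numbers of replicates over many scales.

\item We give an information inequality for Poisson priors in sequential experiments (Proposition \ref{prop:info}). It handles the dependence among coefficients created by runs that mix covariates, and it yields the factor $\log s$ in the lower bound.
\end{enumerate}

\subsection{Applications}

Our upper bounds assume that any ingredient of an admissible run can be reduced or left out. This is common when the experimenter composes the runs.
\begin{itemize}
\item \textbf{Pooled assays.} A run measures a mixture of specimens, few of which are contaminated, and the target is a weighted total of the contamination. Arbitrary rules may limit which specimens can be mixed and in what amounts. Section \ref{sec:application} treats a limit on the pool size.
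\item \textbf{Allocation among strata.} A run observes one stratum, and most stratum effects are zero. The results give the sparse counterpart of Neyman allocation with equal variances.
\end{itemize}

\subsection{Notation and Definitions}

The domain $\X\subset\R^p$ is compact, and $M_j:=\max_{x\in\X}|x_j|>0$ for all $j$. A design measure $w$ is a finitely supported probability measure on $\X$. We write
\begin{align*}
a_j(w)=\int|x_j|\,dw(x),\qquad \Sigma(w)=\int xx^T\,dw(x),\qquad
\tau=\min_w\max_j\frac{M_j^2}{\Sigma_{jj}(w)},
\end{align*}
and $w^0$ denotes a measure attaining $\tau$. One has $1\le\tau\le p$. Roughly, $\tau$ is the number of runs needed to give every covariate its full strength once.

The coordinatewise product is $\odot$, and $\mathrm e_j$ is the $j$th basis vector. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants.

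\begin{definition}
A \emph{dilution} of $x$ is a vector $g\odot x$ with $g\in[0,1]^p$. A domain is \emph{dilutable} if it contains all dilutions of its points.
\end{definition}

\subsection{Problem Formulation}

A \emph{strategy} chooses $X_t\in\X$ as a measurable function of the earlier observations and an independent random seed, and then observes
\begin{align*}
y_t=\ip{X_t}{\beta}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d.}\ N(0,\sigma^2).
\end{align*}
The noise level $\sigma$ and the integer $1\le s\le p$ are known. Let $R_n$ be the infimum of the $\delta>0$ for which some strategy with at most $n$ runs and some estimator $\hat\gamma$ satisfy
\begin{align}\label{eq:cover}
\p_\beta\big(|\hat\gamma-\ip c\beta|\le\delta\big)\ge0.9\qquad\text{for every $s$-sparse }\beta .
\end{align}
Thus $R_n$ is the minimax half-length of a fixed-length confidence interval.

We call a design \emph{classical} if it is a fixed list of $n$ points, an i.i.d.\ sample of size $n$ from a design measure $w$, or a Poisson sample with intensity $nw$. Let $R_n^{\rm cl}$ be the same infimum over classical designs and all estimators.

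\subsection{$c$-optimality without sparsity}

Let $\El=\operatorname{conv}(\X\cup-\X)$ be the Elfving set and $\|\cdot\|_\El$ its gauge. Elfving's theorem says that
\begin{align*}
\mathbf{P1:}\qquad \min_w\ \sup_{v\in\R^p}\ \frac{\ip cv^2}{v^T\Sigma(w)v}=\|c\|_\El^2 ,
\end{align*}
with the convention $0/0=0$. On a dilutable domain the value depends, up to a factor $2$, only on first absolute moments. Put
\begin{align*}
\El_\infty=\bigcup_w\{z:\ |z_j|\le a_j(w)\text{ for all }j\}.
\end{align*}
Every point of $\El_\infty$ is an average of vectors $g\odot x$ with $g\in[-1,1]^p$, and each of these is a difference of two dilutions. Hence $\El\subset\El_\infty\subset2\El$.

\section{Minimax Inference of Parameters}

Sparsity brings in the second moments. For $k>0$, define the \emph{sparse Elfving set} and its gauge by
\begin{align*}
\El_k&=\bigcup_w\Big\{z:\ |z_j|\le a_j(w)+\sqrt{\Sigma_{jj}(w)/k}\ \text{ for all }j\Big\},\\
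\rho_k(c)&=\min_w\max_j\frac{|c_j|}{a_j(w)+\sqrt{\Sigma_{jj}(w)/k}} .
\end{align*}
The set $\El_k$ is compact and convex, because the bound on $|z_j|$ is concave in $w$ and the moments range over a compact convex set. Clearly
\begin{align}\label{eq:scale}
\rho_k\le\rho_{tk}\le\sqrt t\,\rho_k\qquad(t\ge1).
\end{align}
If $\X$ consists of the dilutions of a pool $(x_i)_1^N$, then $1/\rho_k(c)$ is the value of the second-order cone program
\begin{align*}
\mathbf{P2:}\qquad \max_{t,r,w}\quad&t\\
\text{s.t.}\quad&t|c_j|\le\sum_iw_i|x_{ij}|+r_j,\qquad kr_j^2\le\sum_iw_ix_{ij}^2\qquad(1\le j\le p),\\
&\sum_iw_i=1,\qquad w\ge0 .
\end{align*}
The solution $w$ only divides the budget among the points. Each share is then spent as follows.

\medskip
\noindent\textbf{Multiscale Sampling.}
Take points $x_1,\dots,x_m$ of a dilutable domain, probability weights $w_i>0$ and an integer $L\ge1$. Suppose that
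\begin{align}\label{eq:rep}
c=\sum_iw_i\,g_i\odot x_i,\qquad g_i\ge0,\qquad \sum_iw_ig_{ij}^2\one\{g_{ij}>1\}\le\frac1{sL}\quad\text{for all }j.
\end{align}
Multipliers $g_{ij}\le1$ correspond to Elfving's representation. Here larger ones are allowed if they are rare. Split each term into layers,
\begin{align*}
z_{i0}=g_i\odot x_i\odot\one\{g_i\le1\},\qquad z_{ih}=2^{-h}g_i\odot x_i\odot\one\{2^{h-1}<g_i\le2^h\}\quad(1\le h\le H),
\end{align*}
where $H\ge1$ is the least integer with $\max g_{ij}\le 2^H$. With $f_{ih}=\ip{z_{ih}}\beta$,
\begin{align*}
\gamma=\sum_iw_i(f_{i0}+F_i),\qquad F_i:=\sum_{h\ge1}2^hf_{ih}.
\end{align*}
Sparsity forces most of the $F_i$ to vanish, and the aim is to admit almost no noise from those that do.

Let $b=\lceil\log_2L\rceil$. A \emph{probe} of point $i$ at precision $T>0$ goes through stages $r=1,\dots,b+H$. With $n_r=2^r\lceil T\rceil$, stage $r$ is as follows.
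\begin{enumerate}
\item Four times independently, draw i.i.d.\ uniform $\zeta_h\in[0,1]$ and average $n_r$ responses at $\sum_{h\ge\max(1,r-b)}\zeta_hz_{ih}$. This point is a dilution of $x_i$.
\item If all four averages are at most $8\sigma/\sqrt{n_r}$ in absolute value, end the probe. Otherwise the stage is passed.
\item If the stage is passed and $r>b$, let $\hat f_{r-b}$ be the average of $n_r$ new responses at $z_{i,r-b}$.
\end{enumerate}
The probe returns $\hat F_i(T)=\sum_{h\ge1}2^h\hat f_h$, where $\hat f_h=0$ if layer $h$ was not measured.

A probe misses effects below its resolution. We correct this bias by occasionally running more precise probes. Put $T_{i\ell}=2^\ell nw_i/L$, draw independent $\omega_{i\ell}\sim\operatorname{Bernoulli}(2^{-\ell})$, and set
\begin{align}\label{eq:est}
\tilde F_i=\hat F_i(T_{i0})+\sum_{\ell=1}^L2^\ell\omega_{i\ell}\big(\hat F_i(T_{i\ell})-\hat F_i(T_{i,\ell-1})\big),\qquad
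\hat\gamma=\sum_iw_i(\bar y_i+\tilde F_i).
\end{align}
Here $\bar y_i$ averages $\lceil nw_i\rceil$ responses at $z_{i0}$. Each occurrence of $\hat F_i$ is a new probe, which is run only if its coefficient is nonzero.

Three known ideas enter this scheme. Random precisions come from \citet{ako}, the randomized telescoping sum from \citet{mcleish} and \citet{rhee}, and repeated screening from \citet{haupt} and \citet{malloy}.

\begin{theorem}\label{thm:main}
Let $c\in\R^p$ and $1\le s\le p$.
\begin{itemize}
\item (Lower Bound) For every domain and every $n$,
\begin{align*}
R_n\gtrsim\frac{\sigma}{\sqrt n}\,\rho_{s\log(es)}(c).
\end{align*}
\item (Upper Bound) If $\X$ is dilutable and $n\ge C\tau\log(ep)$, then multiscale sampling gives
\begin{align*}
R_n\lesssim\frac{\sigma}{\sqrt n}\,\rho_{s\log(ep)}(c).
\end{align*}
\item (Design Without Feedback) If $\X$ is dilutable and $n\ge C\tau\log^2(ep)$, then \eqref{eq:cover} can be achieved with $\delta\lesssim\sigma\rho_{s\log^4(ep)}(c)/\sqrt n$ by a random list of at most $n$ runs, drawn before any response is seen.
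\end{itemize}
\end{theorem}

\noindent\textbf{Discussion.}
1. By \eqref{eq:scale}, the ratio of the first two bounds is at most $C\sqrt{\log(ep)/\log(es)}$. If $s\ge p^\epsilon$, they determine $R_n$ within a factor $C/\sqrt\epsilon$, simultaneously for all dilutable domains and all $c$.

2. The sample size condition does not involve $s$. If $\|x\|_\infty\le M$ on $\X$ and some design has $\Sigma(w)\succcurlyeq\lambda_\star I$, as in \citet{ebr}, then $\tau\le M^2/\lambda_\star$.

3. For $k\ge\tau$ we have $\sqrt{\Sigma_{jj}(w)/k}\le\sqrt{a_j(w)M_j/\tau}\le\{a_j(w)+a_j(w^0)\}/2$, so $\El_k\subset2\El_\infty$. On a dilutable domain, no strategy therefore improves on Elfving's rate when $s\log(es)\ge\tau$, or when $M^2/\lambda_\star$ is bounded. Sparsity can help only when $\tau$ is large compared with $s\log(es)$.

4. The first two bounds also hold for the root mean squared error when the expected number of runs is limited to $n$. The upper bound is proved in that form. The lower bound carries over because, by Markov's inequality,
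\begin{align}\label{eq:markov}
\sup_\beta\E_\beta(\text{runs})\le n'\ \text{ and }\ \sup_\beta\E_\beta(\hat\gamma-\gamma)^2\le v\qquad\Longrightarrow\qquad R_{20n'}\le\sqrt{20v},
\end{align}
where the suprema are over $s$-sparse $\beta$. The upper bound uses only that the errors are i.i.d.\ with mean zero and variance at most $\sigma^2$.

The next example shows that $\log(ep)$ cannot be replaced by $\log(es)$ on every domain.

\begin{example}\label{ex:tree}
Let the coordinates be the non-root nodes of the complete tree with branching number $B=s^3$ and depth $80s$, so that $\log p\asymp s\log s$. Let $\X$ consist of the $x\in[0,1]^p$ supported on a path from the root to a leaf. Put $c_j=B^{-|j|/2}$, where $|j|$ is the depth of $j$. The uniform measure on indicators of paths has $\Sigma_{jj}=c_j^2$, so $\rho_k(c)\le\sqrt k$. We prove in Section \ref{sec:appendix} that for large $s$ and all $n$,
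\begin{align*}
R_n\gtrsim\frac{\sigma s}{\sqrt{n\log s}}\gtrsim\frac{\sigma}{\sqrt n}\cdot\frac{\rho_{s\log(ep)}(c)}{\log\log p}.
\end{align*}
\end{example}

Classical designs obey a stronger lower bound.

\begin{theorem}\label{thm:classical}
For every domain, every $c$ and every $n\ge\tau\log(ep)$,
\begin{align*}
R_n^{\rm cl}\gtrsim\frac{\sigma}{\sqrt n}\,\rho_{s^2}(c).
\end{align*}
\end{theorem}

\begin{remark}[Effective model size]
Restrict the supremum in $\mathbf{P1}$ to $k$-sparse $v$, and call the resulting value $V_k(c)$. It is the worst-case variance achievable by an experimenter who fixes a design measure and is afterwards told a set of $k$ covariates containing the support. On dilutable domains $V_k(c)\asymp\rho_k(c)^2$ (Proposition \ref{prop:oracle}). So not knowing the support inflates the model size from $s$ to at most $s\log(ep)$ for the best experiment, and to at least $s^2$ for a classical one.
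\end{remark}

\begin{remark}[Other pools]\label{rem:pools}
Let $\X$ be any domain that spans $\R^p$, and suppose that all dilutions of its points lie in $\kappa\El$. Adding these dilutions to $\X$ changes neither $\rho_k$ nor $\tau$. Each of them can be written as $\sum_{l\le p}b_lx_l$ with $x_l\in\X$ and $\|b\|_1\le\kappa$. Taking $\lceil p|b_l|/\kappa\rceil$ responses at each $x_l$, and adding Gaussian noise if necessary, simulates a run at the dilution with variance $\kappa^2\sigma^2/p$ from at most $2p$ runs. Hence the upper bound holds on $\X$, with an extra factor $\kappa$, for $n\ge Cp\tau\log(ep)$. One can take $\kappa=1$ whenever $\X$ is closed under setting coordinates to zero, as for weighing designs with a limit on the number of objects.
\end{remark}

\section{Application}\label{sec:application}

Suppose that an assay can mix at most $d$ of $p$ specimens, so that
\begin{align*}
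\X=\{x\in[0,1]^p:\ x\text{ is $d$-sparse}\},\qquad\tau=p/d .
\end{align*}
The case $d=1$ is allocation among strata. On these domains the lower bound is sharp at every sparsity level.

\begin{corollary}\label{cor:pool}
If $n\ge Cp/d$, then $R_n\asymp\sigma\rho_{s\log(es)}(c)/\sqrt n$ for all $c$ and $s$.
\end{corollary}

For the total $\gamma=\sum_j\beta_j$, symmetry gives $1/\rho_k(c)=1/\tau+1/\sqrt{k\tau}$. Table \ref{tab} lists the resulting rates. For instance, take $d=\sqrt p$, $s=p^{1/4}$ and $n=p^{2/3}$. The optimal squared error is then of order $\sigma^2p^{3/4}\log(p)/n$, while every classical design has squared error at least of order $\sigma^2p/n$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Experiment and estimator & $n\times(\text{half-length})^2/\sigma^2$\\ \hline
Elfving's design, least squares & $\asymp\tau^2$\\
Best classical design, any estimator & $\gtrsim\tau\min(\tau,s^2)$\\
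Random replication without feedback & $\lesssim\tau\min(\tau,s\log^4(ep))$\\
Best strategy, any estimator & $\asymp\tau\min(\tau,s\log(es))$\\ \hline
\end{tabular}
\caption{Estimating the total from pools of size $d$, with $\tau=p/d$ and $n\ge C\tau\log^2(ep)$.}
\label{tab}
\end{table}

The sample size in Corollary \ref{cor:pool} is optimal for the total. If $n<0.8p/d$, then under $\beta=0$ some specimen $j$ is never used with probability above $0.2$. The laws under $0$ and $t\mathrm e_j$ agree on that event for every $t$, so $R_n=\infty$.

\medskip
\noindent\textbf{Norm Constraints.}
Let $\X$ be the unit $\ell_q$ ball. For $1\le q\le2$, the vector $a(w)$ lies in $\X$ and $\sum_j\Sigma_{jj}(w)\le1$. A design with weight $1/2$ on $a(w)$ and at least $\Sigma_{jj}(w)/2$ on each $\mathrm e_j$ retains half of both moments of $w$. Theorem \ref{thm:main} and Proposition \ref{prop:upper} below, with $\Delta=2$, then give for $n\ge Cp$
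\begin{align*}
R_n\asymp\frac\sigma{\sqrt n}\min_{c=c'+c''}\Big\{\|c'\|_q+\sqrt{s\log(es)}\,\|c''\|_2\Big\}.
\end{align*}
For $q\ge2$, the vector $(\sqrt{\Sigma_{jj}(w)})_j$ lies in $\X$ by Jensen's inequality, so $\rho_k(c)\asymp\|c\|_q$ for all $k\ge1$. Repeating the run $c/\|c\|_q$ is then rate-optimal even for $s=1$.

\section{Discussion and Future Work}

On dilutable domains, one convex program describes the best accuracy for a linear functional of a sparse vector. Sampling from its solution in the usual way is not enough to reach that accuracy. The numbers of replicates must vary over many scales, at locations that are not fixed in advance.

The results have three limitations. First, when $\log s=o(\log p)$ we determine $R_n$ on a general dilutable domain only within a factor $\sqrt{\log(ep)/\log(es)}$. Corollary \ref{cor:pool} and Example \ref{ex:tree} show that the effective model size then depends on the domain. Second, the constants are large and have not been optimized, and the procedure needs bounds on $s$ and $\sigma$. Third, for a pool that cannot be diluted, such as the rows of a Fourier matrix, the lower bounds remain valid but the upper bound carries the factor $\kappa$ of Remark \ref{rem:pools}, which may be large. Exact constants and adaptation to $s$ are natural next questions.

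\section{Proofs}\label{sec:proofs}

Throughout we take $\sigma=1$ and $c\ne0$. We first analyze multiscale sampling and then collect the tools for the lower bounds.

\begin{proposition}\label{prop:upper}
Let $\X$ be dilutable. Let $w$ be a design measure on $m\le n$ points such that each coordinate is nonzero in at most $\Delta$ of them, and put $L=\lceil\log_2(2s\Delta)\rceil$. Suppose that
\begin{align*}
|c_j|\le a_j(w)+\sqrt{\Sigma_{jj}(w)/(sL)}\qquad\text{for all }j.
\end{align*}
Then some strategy and estimator satisfy $\E_\beta(\text{runs})\lesssim n$ and $\E_\beta(\hat\gamma-\gamma)^2\lesssim1/n$ for every $s$-sparse $\beta$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Reduction).} Average $w$ with the uniform measure on its support and divide $c$ by $2$. The hypothesis is preserved, and now $nw_i\ge1/2$. Write $c=c'+c''$ with $|c_j'|\le a_j(w)$ and $|c_j''|^2\le\Sigma_{jj}(w)/(sL)$. These two vectors have the form $\sum_iw_ig_i\odot x_i$ with, respectively,
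\begin{align*}
g_{ij}=\frac{c_j'\operatorname{sign}(x_{ij})}{a_j(w)}\qquad\text{and}\qquad g_{ij}=\frac{c_j''x_{ij}}{\Sigma_{jj}(w)} .
\end{align*}
In the first case $|g_{ij}|\le1$, and in the second $\sum_iw_ig_{ij}^2\le1/(sL)$. Separating positive and negative parts gives four functionals that satisfy \eqref{eq:rep}. It suffices to treat one of them, with the estimator \eqref{eq:est}. The term $\sum_iw_i\bar y_i$ uses at most $2n$ runs, is unbiased for $\sum_iw_if_{i0}$, and has variance at most $1/n$.

Call point $i$ \emph{active} if $f_{ih}\ne0$ for some $h\ge1$. In that case let $h_i$ be the largest such $h$ and put $G_i=2^{h_i}$. Otherwise put $G_i=0$. An active point has a coordinate $j$ with $\beta_jx_{ij}\ne0$ and $g_{ij}>G_i/2\ge1$. Therefore
\begin{align}\label{eq:active}
\sum_iw_iG_i^2\le\frac4L,\qquad\#\{\text{active points}\}\le s\Delta\le2^L .
\end{align}

\textbf{Step 2 (One probe).} Fix $i$ and write $G,F,f_h$ for $G_i,F_i,f_{ih}$. Let $r^*=b+h_i$ if the point is active, and $r^*=0$ if not. At a stage $r>r^*$ the four averages are pure noise. By Chebyshev's inequality such a stage, once reached, is passed with probability at most $4/64$. So stage $r$ is passed with probability at most $16^{-(r-r^*)_+}$. Since $L\le2^b<2L$, the expected number of runs is at most
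\begin{align}\label{eq:cost}
\sum_{r\ge1}5n_r16^{-(r-1-r^*)_+}\lesssim2^{r^*}\lceil T\rceil\lesssim(1+LG)(T+1).
\end{align}

Let $I_h$ indicate that stage $b+h$ is passed. Then
\begin{align*}
\hat F(T)-F=\sum_{h\ge1}2^hI_h\bar\varepsilon_h-\sum_{h\ge1}2^h(1-I_h)f_h .
\end{align*}
The errors $\bar\varepsilon_h$ are centered, have variance at most $1/(2^{b+h}T)$, and are independent of each other and of all the indicators. The second moment of the first sum is thus at most
\begin{align*}
\frac1{2^bT}\sum_{h\ge1}2^h16^{-(b+h-r^*)_+}\lesssim\frac1T\Big(\frac GL+\frac1{L^5}\Big).
\end{align*}

The second sum vanishes at inactive points. Suppose $f_h\ne0$. Layer $h$ takes part in every stage $r\le b+h$. Given the noise and the other multipliers, each of the four averages equals $\zeta_hf_h$ plus a constant. It therefore falls in the stopping interval with probability at most $16/(|f_h|\sqrt{n_r})$. Hence
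\begin{align*}
\p(I_h=0)\le\sum_{r\ge1}\Big(\frac{16}{|f_h|\sqrt{n_r}}\Big)^4\lesssim(f_h^2T)^{-2}.
\end{align*}
Put $e(T)=\E(\hat F(T)-F)^2$. The Cauchy--Schwarz inequality with weights $2^h$ gives
\begin{align}\label{eq:probe}
Te(T)\lesssim\frac GL+\frac1{L^5}+G\sum_{h:\,f_h\ne0}2^h\min\Big(f_h^2T,\frac1{f_h^2T}\Big).
\end{align}
In particular, the bias of a probe is $O(G/\sqrt T)$ at an active point. At an inactive point it is zero.

\textbf{Step 3 (All scales).} For every $x>0$ we have $\sum_{\ell\in\mathbb Z}\min(2^\ell x,2^{-\ell}/x)\le4$. Summing \eqref{eq:probe} therefore gives $\sum_{\ell=0}^LT_{i\ell}\,e(T_{i\ell})\lesssim G_i^2+1/L$. The terms of $\tilde F_i$ are independent, so
\begin{align*}
\V(\tilde F_i)\lesssim\sum_{\ell=0}^L2^\ell e(T_{i\ell})\lesssim\frac{G_i^2+1/L}{T_{i0}}=\frac{1+LG_i^2}{nw_i}.
\end{align*}
By \eqref{eq:active}, $\V(\sum_iw_i\tilde F_i)\lesssim1/n$. The expectation of $\tilde F_i$ telescopes to $\E\hat F_i(T_{iL})$. By \eqref{eq:active} and Cauchy--Schwarz, the total bias is at most a constant times
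\begin{align*}
\sum_i\frac{w_iG_i}{\sqrt{T_{iL}}}=\sqrt{\frac L{2^Ln}}\sum_{i\text{ active}}\sqrt{w_i}\,G_i\le\frac2{\sqrt n}.
\end{align*}
Finally, by \eqref{eq:cost}, \eqref{eq:active} and $nw_i\ge1/2$, the expected number of runs in all probes is at most a constant times
\begin{align*}
\sum_i(1+LG_i)\sum_{\ell=0}^L2^{-\ell}(T_{i\ell}+1)\lesssim n\sum_iw_i(1+LG_i^2)\le5n. &\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:dual}
Let $k>0$ and $\rho=\rho_k(c)$. There are $\theta\in\R^p$ and a probability vector $\mu$ with positive entries such that $c_j\theta_j\ge0$ for all $j$, $\ip c\theta=\rho$, and, for all $x\in\X$ and all $w$,
\begin{align*}
\sum_j|\theta_jx_j|\le1,\qquad\sum_j|\theta_j|\sqrt{\Sigma_{jj}(w)}\le\sqrt k,\qquad
\sum_j\frac{\theta_j^2x_j^2}{\mu_j}\le4k,\qquad\sum_j\frac{c_j^2\theta_j^2}{\mu_j}\le2\rho^2 .
\end{align*}
\end{proposition}

\begin{proof}
Take a supporting functional $\theta$ of $\El_k$ at $c/\rho$, normalized to have maximum $1$ on $\El_k$. Since $\El_k$ is invariant under sign changes, $c_j\theta_j\ge0$, and $\sum_j|\theta_j|\{a_j(w)+\sqrt{\Sigma_{jj}(w)/k}\}\le1$ for all $w$. This gives the first two inequalities.

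The function $\sum_j\theta_j^2\Sigma_{jj}(w)/\mu_j$ is convex and continuous in $\mu$ on the open simplex. It is linear in the diagonal of $\Sigma(w)$, which ranges over a compact convex set. The minimax theorem of \citet{sion} therefore gives
\begin{align*}
\inf_\mu\max_w\sum_j\frac{\theta_j^2\Sigma_{jj}(w)}{\mu_j}=\max_w\inf_\mu\sum_j\frac{\theta_j^2\Sigma_{jj}(w)}{\mu_j}=\max_w\Big(\sum_j|\theta_j|\sqrt{\Sigma_{jj}(w)}\Big)^2\le k .
\end{align*}
Choose $\mu'$ for which the maximum over $w$ is at most $2k$, and set $\mu_j=(\mu_j'+c_j\theta_j/\rho)/2$.
\end{proof}

Now fix a strategy with exactly $n$ runs, and let $\mathcal D$ denote the data, including the seed. For $v,v'\in\R^p$ put
\begin{align*}
Q(v,v')=\sum_t\ip{X_t}v\ip{X_t}{v'},\qquad
W_v=\frac{d\p_{\beta+v}}{d\p_\beta}(\mathcal D)=\exp\Big(\sum_t\ip{X_t}v\varepsilon_t-\tfrac12Q(v,v)\Big),
\end{align*}
where $\varepsilon_t=y_t-\ip{X_t}\beta$. Since $\X$ is bounded, each moment of $W_v$ is bounded uniformly in $\beta$. The proof below is patterned on the variance formula for Skorokhod integrals on Poisson space; see \citet{last}.

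\begin{proposition}\label{prop:info}
Let $v$ range over a finite indexed family of vectors, called atoms. Let $\lambda_v(u)=\lambda_v+u\nu_v>0$ for $0\le u\le1$, where $\sum_v\nu_v=0$. Under $\E_u$, let the $N_v\sim\operatorname{Poisson}(\lambda_v(u))$ be independent, let $\beta=\sum_vN_vv$, and let $\mathcal D$ have law $\p_\beta$ given $N$. Let $\chi_v\in\{0,1\}$ and $\phi\in[0,1]$ be any functions of $\mathcal D$, and put $\bar\chi_v=1-\chi_v$. Then
\begin{align}\label{eq:info}
\Big(\frac d{du}\E_u\phi\Big)^2\le\sum_v\frac{\nu_v^2}{\lambda_v(u)}\E_u[\chi_vW_v]
+\sum_{v,v'}\nu_v\nu_{v'}\E_u\Big[\bar\chi_v\bar\chi_{v'}W_vW_{v'}\big(1-e^{-Q(v,v')}\big)\Big].
\end{align}
\end{proposition}

\begin{proof}
Let $N+1_v$ denote $N$ with its $v$th count raised by one. Shifting that count and changing measure gives
\begin{align}\label{eq:mecke}
\E_u[N_vF(N,\mathcal D)]=\lambda_v(u)\,\E_u[W_vF(N+1_v,\mathcal D)].
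\end{align}
Since $\sum_v\nu_v=0$, the score of $N$ is $\sum_v\nu_vN_v/\lambda_v(u)$. Applying \eqref{eq:mecke} to $F=\phi\bar\chi_v$ yields $\frac d{du}\E_u\phi=\E_u[\phi(\Psi_1+\Psi_2)]$, where
\begin{align*}
\Psi_1=\sum_v\frac{\nu_v}{\lambda_v(u)}\chi_vN_v,\qquad\Psi_2=\sum_v\nu_v\bar\chi_vW_v .
\end{align*}
By \eqref{eq:mecke} and the chain rule $W_v(N,\mathcal D)W_{v'}(N+1_v,\mathcal D)=W_{v+v'}(N,\mathcal D)$,
\begin{align*}
\E_u\Psi_1^2&=\sum_v\frac{\nu_v^2}{\lambda_v(u)}\E_u[\chi_vW_v]+\sum_{v,v'}\nu_v\nu_{v'}\E_u[\chi_v\chi_{v'}W_{v+v'}],\\
\E_u\Psi_1\Psi_2&=\sum_{v,v'}\nu_v\nu_{v'}\E_u[\chi_v\bar\chi_{v'}W_{v+v'}],\\
\E_u\Psi_2^2&=\sum_{v,v'}\nu_v\nu_{v'}\E_u[\bar\chi_v\bar\chi_{v'}W_vW_{v'}].
\end{align*}
We have $\chi_v\chi_{v'}+\chi_v\bar\chi_{v'}+\bar\chi_v\chi_{v'}=1-\bar\chi_v\bar\chi_{v'}$ and $\sum_{v,v'}\nu_v\nu_{v'}\E_uW_{v+v'}=(\sum_v\nu_v)^2=0$. Also $W_{v+v'}=W_vW_{v'}e^{-Q(v,v')}$. Hence $\E_u(\Psi_1+\Psi_2)^2$ equals the right side of \eqref{eq:info}, and Cauchy--Schwarz finishes the proof.
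\end{proof}

\begin{proposition}\label{prop:mart}
Let $(\xi_t)_1^n$ be predictable with $q:=\sum_t\xi_t^2\le1$. Put $S=\sum_t\xi_t\varepsilon_t$ and $\tilde W=e^{S-q/2}$. Then $\E[\tilde W^2\one\{\tilde W>2\}]\lesssim\E q^2$.
\end{proposition}

\begin{proof}
Let $\psi=\cosh(2S)-1-2S^2\ge\frac23S^4$. The martingale identities $\E e^{\pm2S-2q}=1$ and $\E S^2=\E q$ give
\begin{align*}
e^{-2}\E\psi\le\E[\psi e^{-2q}]=\E[1-e^{-2q}-2q]+2\E[S^2(1-e^{-2q})]\le4\E[S^2q]\le4\sqrt{\tfrac32\E\psi\cdot\E q^2}.
\end{align*}
Since $\E\psi$ is finite, $\E\psi\lesssim\E q^2$. On the event $\tilde W>2$ we have $S>\log2$, and there $\tilde W^2\le e^{2S}\lesssim\psi$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.} We prove the three statements in turn.

\medskip
\noindent\textbf{Part 1. (Lower Bound)} Suppose that \eqref{eq:cover} holds. By adding unused runs we may assume that there are exactly $n$. Let $s_0\ge16$ be a large universal constant.

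\textbf{Step 1 (Bounded sparsity).} Choose $w$ with $n\Sigma_{jj}(w)=\E_{\beta=0}\sum_tX_{tj}^2$ for all $j$. If $c_j\ne0$, then by \eqref{eq:cover} the laws under $0$ and $3\delta\mathrm e_j/c_j$ are at total variation distance at least $0.8$. The Kullback--Leibler divergence of the first from the second is $9\delta^2n\Sigma_{jj}(w)/(2c_j^2)$. Pinsker's inequality gives $|c_j|\le2\delta\sqrt{n\Sigma_{jj}(w)}$. Thus $\rho_k(c)\le2\delta\sqrt{nk}$ for every $k$, which proves the claim for $s<s_0$.

\textbf{Step 2 (The prior).} Let $s\ge s_0$ and $J=\lfloor\frac14\log_2s\rfloor$. Take $\theta,\mu$ from Proposition \ref{prop:dual} with $k=sJ$. By \eqref{eq:scale}, $\rho:=\rho_{sJ}(c)\asymp\rho_{s\log(es)}(c)$. For a small constant $\eta>0$ put $\alpha_j=\eta\theta_j/(s\mu_j\sqrt n)$. There is one atom for each coordinate $j$, scale $1\le\ell\le J$ and sign:
\begin{align}\label{eq:atoms}
v=\pm2^\ell\alpha_j\mathrm e_j,\qquad\lambda_v=\frac{s\mu_j}{4J},\qquad\nu_v=\pm2^{-\ell}\lambda_v .
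\end{align}
The total count $\sum_vN_v$ is Poisson with mean $s/2$. With $\Gamma=\eta\rho/(2\sqrt n)$, we have $\E_u\ip c\beta=u\Gamma$ and
\begin{align*}
\V_u\ip c\beta=\sum_v\lambda_v\ip cv^2\le\frac{4^J\eta^2}{2sn}\sum_j\frac{c_j^2\theta_j^2}{\mu_j}\le\frac{4\Gamma^2}{\sqrt s}.
\end{align*}
By Chebyshev's inequality, $\beta$ is $s$-sparse and $|\ip c\beta-u\Gamma|\le\Gamma/4$, except with probability at most $2/s+64/\sqrt s$. If $\delta<\Gamma/4$, the test $\phi=\one\{\hat\gamma>\Gamma/2\}$ therefore satisfies
\begin{align}\label{eq:test}
\E_1\phi-\E_0\phi\ge0.8-2\big(2/s+64/\sqrt s\big)>\tfrac12 .
\end{align}
We show that the right side of \eqref{eq:info} is $O(\eta^2)$, uniformly in $u$. For small universal $\eta$ this contradicts \eqref{eq:test}, and so $\delta\ge\Gamma/4$, as required.

\textbf{Step 3 (Visible atoms).} Measure the effort spent on coordinate $j$ by the predictable increasing process
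\begin{align*}
A_j(t)=\sum_{i\le t}\Big(\alpha_j^2X_{ij}^2+\frac{\eta J}{\sqrt n}|\alpha_jX_{ij}|\Big),\qquad A_j=A_j(n).
\end{align*}
Proposition \ref{prop:dual} gives, on every sample path,
\begin{align}\label{eq:budget}
\frac1J\sum_js\mu_jA_j\le5\eta^2 .
\end{align}
For an atom $v$ with coordinate $j$ and scale $\ell$, set
\begin{align*}
\chi_v=\one\{4^\ell A_j>1\},\qquad U_v=\min(4^\ell A_j,1).
\end{align*}
Apply Proposition \ref{prop:mart}, conditionally on $N$, to $\xi_t=\ip{X_t}v\one\{4^\ell A_j(t)\le1\}$, and call the resulting variable $\tilde W_v$. Then $q\le U_v$, and $\tilde W_v=W_v$ whenever $\chi_v=0$. Both variables have mean one, so
\begin{align}\label{eq:vis}
\E_u[\chi_vW_v]=\E_u[\chi_v\tilde W_v]\le2\E_u\chi_v+\E_u[\tilde W_v^2\one\{\tilde W_v>2\}]\lesssim\E_uU_v^2 .
\end{align}
Similarly, $\E_u[\bar\chi_vW_v^2U_v]\le4\E_uU_v+\E_u[\tilde W_v^2\one\{\tilde W_v>2\}]\lesssim\E_uU_v$. Dividing by $4^\ell$ gives
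\begin{align}\label{eq:invis}
\E_u[\bar\chi_vW_v^2A_j]\lesssim\E_uA_j .
\end{align}

\textbf{Step 4 (The two sums).} We have $\nu_v^2/\lambda_v(u)\le2\cdot4^{-\ell}\lambda_v$, and $\sum_\ell4^{-\ell}\min(4^\ell z,1)^2\le3z$ for every $z\ge0$. The last inequality is the source of the factor $\log s$: the effort spent on a coordinate is effective at only a bounded number of scales. By \eqref{eq:vis} and \eqref{eq:budget}, the first sum in \eqref{eq:info} is at most a constant times
\begin{align*}
\frac1J\sum_js\mu_j\,\E_uA_j\le5\eta^2 .
\end{align*}

In the second sum, $\bar\chi_v=\bar\chi_{v'}=1$ implies $Q(v,v)\le1$ and $Q(v',v')\le1$, so $|Q(v,v')|\le1$. Then
\begin{align*}
|1-e^{-Q(v,v')}|\le2\sum_t|\ip{X_t}v\ip{X_t}{v'}| .
\end{align*}
Moreover $|\nu_v\ip{X_t}v|=\lambda_v|\alpha_jX_{tj}|$, where $j$ is the coordinate of $v$, and
\begin{align}\label{eq:weights}
\sum_v\lambda_v|\alpha_jX_{tj}|=\frac\eta{2\sqrt n}\sum_j|\theta_jX_{tj}|\le\frac\eta{2\sqrt n}.
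\end{align}
By Cauchy--Schwarz, \eqref{eq:invis} and \eqref{eq:budget}, the second sum is at most
\begin{align*}
2\,\E_u\sum_t\Big(\sum_v\lambda_v|\alpha_jX_{tj}|\bar\chi_vW_v\Big)^2
&\le\frac\eta{\sqrt n}\sum_v\lambda_v\E_u\Big[\bar\chi_vW_v^2\sum_t|\alpha_jX_{tj}|\Big]\\
&\le\frac1J\sum_v\lambda_v\E_u[\bar\chi_vW_v^2A_j]\lesssim\eta^2 .
\end{align*}
This proves the lower bound.

\medskip
\noindent\textbf{Part 2. (Upper Bound)} Let $w$ attain $\rho=\rho_k(c)$ for $k=s\log(ep)$, and put $\bar w=(w+w^0)/2$. Under $\bar w$, the $2p$ variables $|x_j|/M_j$ and $x_j^2/M_j^2$ lie in $[0,1]$ and have means at least $1/(2\tau)$. Draw $m=\lceil16\tau\log(4p)\rceil$ independent points from $\bar w$. By the Chernoff bound, each empirical mean is below half its expectation with probability at most $e^{-m/(16\tau)}\le1/(4p)$. So some uniform measure $w'$ on a list of $m$ points satisfies
\begin{align}\label{eq:sparsify}
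a_j(w')\ge a_j(w)/4,\qquad\Sigma_{jj}(w')\ge\Sigma_{jj}(w)/4\qquad\text{for all }j.
\end{align}
Take $\Delta=m$. Since $s,\tau\le p$, we have $L\lesssim\log(ep)$, so Proposition \ref{prop:upper} applies to $w'$ and $c/(C\rho)$. Apply it with a small universal multiple of $n$ in place of $n$, which is allowed because $n\ge C\tau\log(ep)$. The bound follows from \eqref{eq:markov}.

\medskip
\noindent\textbf{Part 3. (Design Without Feedback)} Put $\Lambda=\log(ep)$ and $k=s\Lambda^4$. By \eqref{eq:sparsify} and Step 1 of Proposition \ref{prop:upper}, it suffices to obtain mean squared error $O(1/n)$ when \eqref{eq:rep} holds with $w_i=1/m$ and with $1/k$ in place of $1/(sL)$. Then $\sum_iw_iG_i^2\le4/\Lambda^4$. Also $g_{ij}\le\sqrt m$, so $2^H\le2\sqrt m$ and $H\lesssim\Lambda$.

We use a different probe. For every $1\le h\le H$, average $\lceil T\rceil$ responses at $z_{ih}$. Let $\hat f_h$ equal this average if its absolute value exceeds $C\sqrt{\Lambda/\lceil T\rceil}$, and zero otherwise. The mean squared error of $\hat f_h$ is always $O(\Lambda/T)$. If $f_{ih}=0$, then $\hat f_h$ is unbiased, and for large $C$ the Gaussian tail bound makes its mean squared error at most $1/(m\Lambda^3T)$. By Minkowski's inequality,
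\begin{align*}
e(T)\lesssim(\Lambda G_i^2+\Lambda^{-3})/T .
\end{align*}

Use \eqref{eq:est} with $L=\lceil\log_2m\rceil\lesssim\Lambda$ and $T_{i\ell}=2^\ell n/(m\Lambda^2)$. The runs now depend only on the $\omega_{i\ell}$. Their expected number is $O(n+m\Lambda)=O(n)$. As in Step 3 of Proposition \ref{prop:upper},
\begin{align*}
\V\Big(\sum_iw_i\tilde F_i\Big)\lesssim\frac{\Lambda^3}n\sum_iw_i(\Lambda G_i^2+\Lambda^{-3})\lesssim\frac1n,\qquad
|\E\hat\gamma-\gamma|\lesssim\sqrt{\frac{\Lambda^3}n}\sum_iw_iG_i\lesssim\frac1{\sqrt n}.
\end{align*}
Rescale $n$ by a constant and apply \eqref{eq:markov}, discarding the design if it is too long. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:classical}.} For $s<s_0$, Step 1 of Part 1 applies to classical designs without change. Let $s\ge s_0$. Let $w$ be the design measure, or the empirical measure of a fixed list, and put $D_j=\Sigma_{jj}((w+w^0)/2)\ge M_j^2/(2\tau)$. Since $e^x\le1+(e-1)x$ on $[0,1]$, all three kinds of classical design satisfy
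\begin{align*}
\E\exp\Big(\sum_tX_{tj}^2/M_j^2\Big)\le\exp(4nD_j/M_j^2).
\end{align*}
Thus $\p(\sum_tX_{tj}^2>20nD_j)\le e^{-8n/\tau}\le(ep)^{-8}$. With probability at least $0.98$, the design has at most $100n$ runs and $\sum_tX_{tj}^2\le20nD_j$ for all $j$. Call such a design good.

Take $\theta$ from Proposition \ref{prop:dual} with $k=s^2$, and let $\rho=\rho_{s^2}(c)$. Discard the coordinates with $\theta_j=0$, and use the atoms \eqref{eq:atoms} with $J=1$ and
\begin{align*}
\mu_j=\frac12\Big(\frac{|\theta_j|\sqrt{D_j}}s+\frac{c_j\theta_j}\rho\Big).
\end{align*}
Then $\sum_j\mu_j\le1$ and $\sum_jc_j^2\theta_j^2/\mu_j\le2\rho^2$. So $\delta<\Gamma/4$ again implies \eqref{eq:test}.

Now $|\alpha_j|\le2\eta/\sqrt{nD_j}$, so on a good design $Q(v,v)\le320\eta^2\le1$ for every atom. Condition on a good design and apply Proposition \ref{prop:info} with all $\chi_v=0$. For a fixed design, $\E_u[W_vW_{v'}]=e^{Q(v,v')}\le e$. By \eqref{eq:weights}, the right side of \eqref{eq:info} is at most $2e\cdot100n\cdot\eta^2/(4n)$. The design is independent of $\beta$, so averaging over it gives $\E_1\phi-\E_0\phi\le0.02+C\eta$. For small $\eta$ this contradicts \eqref{eq:test}. \qed

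\medskip
\noindent\textbf{Proof of Corollary \ref{cor:pool}.} Only the upper bound needs proof. Let $w$ attain $\rho_{s\log(es)}(c)$. On this domain, $\Sigma_{jj}(w)\le a_j(w)\le1$ and $\sum_ja_j(w)\le d$. Sort the $a_j(w)$ in decreasing order and cut the coordinates into $\lceil p/d\rceil$ consecutive blocks of size $d$, the last possibly shorter. Let $b_l$ be the largest $a_j(w)$ in block $l$. Then $b_1\le1$, and $b_{l+1}$ is at most the average over block $l$, so $\sum_lb_l\le2$.

Give the indicator vector of block $l$ a weight proportional to $b_l$. This design retains at least half of each $a_j(w)$ and $\Sigma_{jj}(w)$, and it has $\Delta=1$. Apply Proposition \ref{prop:upper} and \eqref{eq:markov}. \qed

\begin{proposition}\label{prop:oracle}
If $\X$ is dilutable and $k$ is a positive integer, then $\frac15\rho_k(c)^2\le V_k(c)\le16\rho_k(c)^2$.
\end{proposition}

\begin{proof}
Let $\rho=\rho_k(c)$. The lower bound is Maurey's sampling argument. Take $\theta,\mu$ from Proposition \ref{prop:dual}, draw $j_1,\dots,j_k$ independently from $\mu$, and put $v=k^{-1}\sum_l\theta_{j_l}\mathrm e_{j_l}/\mu_{j_l}$. This vector is $k$-sparse, $\E\ip cv^2\ge\rho^2$, and $\E\ip xv^2\le1+4$ for every $x\in\X$. Hence $V_k(c)\ge\rho^2/5$.

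For the upper bound, let $w$ attain $\rho$. Write $c=c'+c''$ with $c'\in\rho\El_\infty\subset2\rho\El$ and $|c_j''|\le\rho\sqrt{\Sigma_{jj}(w)/k}$. Elfving's theorem gives a measure $w_1$ with $\ip{c'}v^2\le4\rho^2v^T\Sigma(w_1)v$ for all $v$. Let $w_2$ be the law of a point drawn from $w$ after each coordinate is independently deleted with probability $1/2$. Then $\Sigma(w_2)\succcurlyeq\frac14\operatorname{diag}\Sigma(w)$, so for $k$-sparse $v$,
\begin{align*}
\ip{c''}v^2\le\rho^2\sum_j\Sigma_{jj}(w)v_j^2\le4\rho^2v^T\Sigma(w_2)v .
\end{align*}
The measure $(w_1+w_2)/2$ gives the claim.
\end{proof}

\section{Appendix}\label{sec:appendix}

\textbf{Example \ref{ex:tree} (continued).} Let $\sigma=1$ and $K=80$, and suppose that \eqref{eq:cover} holds for a strategy with exactly $n$ runs. In this section $\p_0$ and $\E_0$ refer to $\beta=0$. Assign to each run a path containing its support. Let $n_j$ count the runs assigned through node $j$, and put $Z_j=B^{|j|}n_j/n$.

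We first find a node whose children are sampled almost evenly. Given the data, the values $Z_{(0)}=1,Z_{(1)},\dots,Z_{(Ks)}$ along a uniformly random path form a nonnegative martingale. Each exceeds $K$ with probability at most $1/K$. By Doob's upcrossing inequality, the expected number of $h$ with $Z_{(h-1)}\le K$ and $Z_{(h)}>2K$ is at most $1$. Averaging over the path and the depth, we find a depth $h$ and a node $o$ at depth $h-1$ such that
\begin{align*}
\p_0(Z_o>K)+\frac sB\,\E_0\big[|\mathcal V|\,\one\{Z_o\le K\}\big]\le\frac2K ,
\end{align*}
where $\mathcal V$ is the set of children $j$ of $o$ with $Z_j>2K$. In particular,
\begin{align}\label{eq:tree}
\p_0\big(s|\mathcal V|/B>\tfrac12\big)\le4/K=0.05 .
\end{align}

Let each child of $o$ independently receive the coefficient $\alpha=\eta\sqrt{B^h/(n\log s)}$ with probability $\pi=s/(2B)$, and set all other coefficients to zero. A run involves at most one child. The likelihood ratio of this mixture to $\p_0$ is therefore
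\begin{align*}
\overline W=\prod_j(1-\pi+\pi W_j),\qquad W_j:=W_{\alpha\mathrm e_j},
\end{align*}
with the product over the children of $o$.

Let $\tilde W_j$ be the factor of $W_j$ contributed by the first $\lfloor2KnB^{-h}\rfloor$ runs through $j$. It equals $W_j$ for $j\notin\mathcal V$, and it has the form of Proposition \ref{prop:mart} with $q\le\bar q:=2K\eta^2/\log s$. For small $\eta$,
\begin{align*}
\p_0(\tilde W_j>2)\le\exp\{-(\log2)^2/(2\bar q)\}\le s^{-4}.
\end{align*}
So all $\tilde W_j\le2$ with probability at least $1-1/s$. On that event, $W_j\ge\tilde W_j\one\{j\notin\mathcal V\}$ and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give
\begin{align*}
\log\overline W\ge\pi\sum_j(\tilde W_j-1)-2\pi|\mathcal V|-\pi^2B .
\end{align*}
The variables $\tilde W_j-1$ are terminal values of centered martingales that never move at the same run. They are therefore uncorrelated, with variances at most $e^{\bar q}-1\le1$. The first term on the right thus has variance at most $\pi^2B\le1/s$. Together with \eqref{eq:tree}, this shows that $\p_0(\overline W\ge1/2)\ge0.9$ for large $s$.

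By \eqref{eq:cover} at $\beta=0$, the event $|\hat\gamma|\le\delta$ then has probability at least $\frac12(0.9-0.1)=0.4$ under the mixture. With probability tending to one as $s\to\infty$, the mixture selects between $s/4$ and $s$ children, in which case $\beta$ is $s$-sparse and $\gamma\ge\eta s/(4\sqrt{n\log s})$. If $2\delta$ were smaller than this number, \eqref{eq:cover} would bound the probability of the same event by $0.1+o(1)$. Hence $\delta\gtrsim s/\sqrt{n\log s}$. \qed

\begin{thebibliography}{99}

\bibitem[Andoni et al.(2011)]{ako}
Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. \emph{Proc. FOCS}. arXiv:1011.1263.

\bibitem[Arias-Castro et al.(2013)]{acd}
Arias-Castro, E., Cand\`es, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} \textbf{59} 472--481.

\bibitem[Cai and Guo(2017)]{caiguo}
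Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.} \textbf{45} 615--646.

\bibitem[Cai and Low(2004)]{cailow}
Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} \textbf{32} 552--576.

\bibitem[Castro(2014)]{castro}
Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} \textbf{20} 2217--2246.

\bibitem[Collier et al.(2017)]{collier}
Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} \textbf{45} 923--958.

\bibitem[Davenport et al.(2016)]{davenport}
Davenport, M. A., Massimino, A. K., Needell, D. and Woolf, T. (2016). Constrained adaptive sensing. \emph{IEEE Trans. Signal Process.} \textbf{64} 5437--5449.

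\bibitem[Dette(1993)]{dette}
Dette, H. (1993). Elfving's theorem for $D$-optimality. \emph{Ann. Statist.} \textbf{21} 753--766.

\bibitem[Eftekhari et al.(2020)]{ebr}
Eftekhari, H., Banerjee, M. and Ritov, Y. (2020). Design of $c$-optimal experiments for high dimensional linear models. arXiv:2010.12580.

\bibitem[Elfving(1952)]{elfving}
Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} \textbf{23} 255--262.

\bibitem[Haupt et al.(2011)]{haupt}
Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} \textbf{57} 6222--6235.

\bibitem[Huang et al.(2020)]{huang}
Huang, Y., Kong, X. and Ai, M. (2020). Optimal designs in sparse linear models. \emph{Metrika} \textbf{83} 255--273.

\bibitem[Javanmard and Montanari(2014)]{jm}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} \textbf{15} 2869--2909.

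\bibitem[Last(2016)]{last}
Last, G. (2016). Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes} (G. Peccati and M. Reitzner, eds.) 1--36. Springer.

\bibitem[Lee and Valiant(2021)]{leevaliant}
Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{Proc. SODA}. arXiv:1904.09228.

\bibitem[Malloy and Nowak(2014)]{malloy}
Malloy, M. L. and Nowak, R. (2014). Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} \textbf{60} 7862--7873.

\bibitem[McLeish(2011)]{mcleish}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} \textbf{17} 301--315.

\bibitem[Pukelsheim(2006)]{pukelsheim}
Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.

\bibitem[Rhee and Glynn(2015)]{rhee}
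Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} \textbf{63} 1026--1043.

\bibitem[Sion(1958)]{sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} \textbf{8} 171--176.

\bibitem[van de Geer(2019)]{vdg19}
van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Stat.} \textbf{13} 2970--3008.

\bibitem[van de Geer et al.(2014)]{vdg14}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} \textbf{42} 1166--1202.

\bibitem[Xie and Huang(2025)]{xie25}
Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

\bibitem[Xie and Huang(2026)]{xie26}
Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

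\bibitem[Zhang and Zhang(2014)]{zhang}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} \textbf{76} 217--242.

\end{thebibliography}

\end{document}
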